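\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\pd}{p_{\mathrm{data}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ric}{Ric}

\title{Learning Generative Models in High Intrinsic Dimension:\\ A Spectral Threshold and a Gradient Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for diffusion models under the manifold hypothesis avoid the ambient dimension, but they require a number of samples exponential in the intrinsic dimension $k$. We show that for a broad class of manifolds this cost is computational rather than statistical. First, the Laplace spectrum alone can guarantee polynomial sample complexity, with no bound on reach, curvature, density or spectral gap. If the logarithm of the heat trace is $O(\log k+k/t^\alpha)$ with $\alpha>1$, then $k^{O(1)}$ samples give any fixed Wasserstein accuracy in any ambient dimension. For $\alpha<1$, $\exp(\Omega(k^{1-\alpha}))$ samples can be necessary. Second, for Lipschitz observations of an unknown manifold with constant reach and a smooth log-Sobolev density, we prove that the minimax rate is $\sqrt{\log k/\log n}$ when $k^{O(1)}\le n\le e^{\sqrt k}$. Third, we construct nearly round spheres in both classes on which noisy gradient training of any architecture needs $e^{\Omega(k)}$ samples or steps to get closer to the manifold than a trivial guess.
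\end{abstract}

\section{Introduction}

The manifold hypothesis is the usual explanation of why generative models can be trained in high dimension. If data in $\R^d$ lie on a $k$-dimensional manifold, diffusion models attain rates whose exponents depend on $k$ and not on $d$ \cite{tang,azangulov,fu,chakraborty}. Huang et al.\ \cite{huang} add a training mechanism: noisy gradient dynamics on the denoising loss first collapses onto the manifold, and a second stage refines the density. Their sampling error is of order $n^{-1/(k+6)}$, up to logarithms, after a sufficiently long training time.

These results leave a second curse of dimensionality. A rate $n^{-O(1/k)}$ needs $e^{\Omega(k)}$ samples to halve the error. With so many samples the training set covers the manifold, and memorizing it is already a good generative model. The intrinsic dimension of image data is estimated at several tens \cite{pope}, so training sets are far from covering. To understand generalization we must let $k$ grow and take $n\ll e^k$. Then no two samples are close, and the local polynomial and nearest-neighbour constructions of manifold estimation \cite{aamari,divol} have no data to work with. This leads to the following question:

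\emph{Can a distribution on an unknown manifold be learned from polynomially many samples in its intrinsic dimension, and if so, can gradient-based training do it?}

We answer the first part positively under a spectral condition, and the second part negatively even for very regular manifolds. Our contributions are the following.

\begin{itemize}[leftmargin=*]
\item \textbf{Spectral Threshold.} A decay condition on the heat trace forces the data to be close to a mixture of polynomially many Lipschitz images of a Gaussian (Theorem~\ref{thm:structure}). This gives polynomial sample complexity, and the critical decay exponent is exactly $\alpha=1$ (Theorem~\ref{thm:threshold}). No isoperimetric inequality is assumed, and the manifold may have bottlenecks or many components.

\item \textbf{Sharp Minimax Rate.} With constant reach and a smooth log-Sobolev density, accuracy $\eps$ costs $k^{\Theta(1/\eps^2)}$ samples (Theorem~\ref{thm:sharp}). The lower bound holds when the latent manifold is a known sphere, so not knowing the manifold affects only the constant in the exponent.

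\item \textbf{Gradient Barrier.} Both classes contain manifolds on which statistical queries, noisy population gradient descent and noisy online SGD all have cost $e^{\Omega(k)}$ (Theorem~\ref{thm:barrier}). The failure already occurs at the collapse stage.
\end{itemize}

\section{Related Work}

\textbf{Statistical Theory under the Manifold Hypothesis.}
Minimax rates for a manifold and for a measure on it are known when $k$ is fixed \cite{aamari,divol}. Diffusion models are analysed in the same regime in \cite{tang,azangulov,fu,chakraborty,huang}. None of these bounds is informative for $n=k^{O(1)}$. Like \cite{huang}, we use a lower bound on Laplace eigenvalues. There it controls regression on an already recovered manifold. Here it is the only geometric hypothesis, and it controls the complexity of the manifold itself.

\textbf{Learning in Growing Dimension.}
Bizeul and Klartag \cite{bizeul} study low-degree approximation and metric entropy of Lipschitz functions under log-concave measures. The closest work on distribution learning is by Baliga \cite{baliga}. He obtains sharp sample complexities for full-dimensional densities with bounded log-Hessian and bounded posterior covariance at every noise level, by showing that low-order moments determine the law. That route is closed in our setting, since the laws in Theorem~\ref{thm:barrier} share all moments of degree $\Omega(k)$ and are far apart. On the geometric side, Lipschitz transport maps from the Gaussian exist under convexity assumptions \cite{caffarelli,kim}, and Milman \cite{milman} observed that such maps imply eigenvalue comparisons. Theorem~\ref{thm:structure} is an approximate converse of that observation.

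\textbf{Computational Lower Bounds.}
Kiani, Wang and Weber \cite{kiani} prove hardness of supervised learning on manifolds of exponentially large volume whose reach is small relative to their diameter. Aamari and Knop \cite{knop} study the statistical query complexity of manifold estimation for fixed $k$. Hardness is also known for ReLU generators \cite{chen} and, conditionally, for denoising some distributions that are easy to sample \cite{montanari}. We use the moment-matching method of \cite{dks}, random projections of manifolds \cite{baraniuk}, and the comparison of noisy gradient descent with a null trajectory \cite{abbe}. The new ingredient is an exact spherical design of degree $\Omega(k)$ carried by a nearly round $k$-sphere of constant reach.

\section{A Spectral Framework for Manifold Learning}

\subsection{Preliminaries}

\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $B_d$ for the unit ball of $\R^d$, and $\gamma_m$ for the standard Gaussian law on $\R^m$. Wasserstein distances $W_1,W_2$ use the Euclidean metric unless stated otherwise. Mutual information is $I(\cdot\,;\cdot)$. Throughout, $k\ge3$.

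\textbf{Data distribution.}
Let $\M$ be a closed $k$-dimensional Riemannian manifold, possibly disconnected. Let $\mu=p_0\,d\mathrm{Vol}$ be a probability measure with a smooth positive density. We observe independent samples from
\[
\pd=G_\#\mu,\qquad G:\M\to B_d\ \text{ is $1$-Lipschitz for the geodesic distance.}
\]
All of $\M$, $p_0$ and $G$ are unknown. The usual manifold hypothesis is the case where $\M\subset B_d$ and $G$ is the inclusion. For a class $\mathcal P$ of such laws, $n^*(\mathcal P,\eps)$ is the least $n$ such that, for every $d$, some estimator has $\E W_2(\hat p,\pd)\le\eps$ for all $\pd\in\mathcal P$ on $\R^d$.

\textbf{Denoising.}
The denoiser of $\pd$ at noise variance $h$ is $D_h(y)=\E[X\mid X+\sqrt h\,g=y]$, where $g\sim\gamma_d$. The variance-preserving convention differs by a rescaling. If $\widehat D_h$ is the denoiser of a law $\hat p$ on $B_d$, then de Bruijn's identity and convexity of relative entropy give
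\begin{equation}\label{eq:dsm}
\int_h^\infty\E\big|(\widehat D_s-D_s)(X+\sqrt s\,g)\big|^2\,\frac{h\,ds}{s^2}
=2h\KL\big(\pd*\mathcal N(0,hI)\,\big\|\,\hat p*\mathcal N(0,hI)\big)\le W_2^2(\hat p,\pd).
\end{equation}
The weight $h\,ds/s^2$ has total mass one. Our Wasserstein bounds therefore also bound the excess denoising loss, averaged over the noise levels above any $h>0$.

\subsection{Manifold Hypothesis and Heat Trace}

Consider the Langevin generator of $\mu$, its semigroup and its heat trace:
\[
L=\frac1k\big(\Delta_\M+\nabla\log p_0\cdot\nabla\big),\qquad P_t=e^{tL},\qquad Z(t)=\Tr P_t=\sum_{j\ge0}e^{-t\lambda_j}.
\]
The factor $1/k$ makes the diffusion move a distance of order one in unit time.

\textbf{Spectral hypothesis.}
For $A\ge1$ and $\alpha>0$, let $\mathcal S_k(A,\alpha)$ be the class of data laws for which
\begin{equation}\label{eq:S}
\log Z(t)\le A\log k+\frac{Ak}{t^\alpha}\qquad\text{for all }t>0.
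\end{equation}

\begin{proposition}\label{prop:examples}
For every $\alpha>0$, condition \eqref{eq:S} holds with $A$ independent of $k$ for:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item the uniform measure on a connected manifold with $\Ric\ge\rho(k-1)$, where $\rho>0$ is fixed;
\item the product of such a manifold with any fixed closed weighted manifold.
\end{enumerate}
Up to a change of $A$, the condition is preserved by disjoint unions of $k^{O(1)}$ manifolds with arbitrary weights. It is also preserved when the metric and the measure are changed by bounded factors.
\end{proposition}

\paragraph{Implications of the hypothesis.}
The quantity $\log Z(2t)$ bounds the information that the diffusion retains about its starting point after time $t$. Condition \eqref{eq:S} allows this to be of order $k$ at every fixed time, so the manifold may need exponentially many points to cover. It allows a zero spectral gap, and it places no bound on the curvature of the embedding.

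\subsection{The Estimator: A Two-Stage Procedure}

Algorithm~\ref{alg} removes the ambient dimension and then runs a minimum-distance selection in the style of Yatracos \cite{yatracos}. It is not efficient. All our classes are closed under orthogonal projections, because a projection can be absorbed into $G$.

\begin{algorithm}[h]
\caption{Project and Select}\label{alg}
\begin{algorithmic}[1]
\Require Samples; a dimension $q\le d$; an $\eps$-cover $\nu_1,\dots,\nu_N\in\mathcal P$, in $W_1$, of the members of $\mathcal P$ on $\R^q$
\State \textbf{Stage 1.} From half of the samples, compute the top $q$-dimensional eigenspace of the second-moment matrix. Identify it with $\R^q$ and project the other half onto it. Call their empirical law $\hat\nu$.
\State \textbf{Stage 2.} For each $a,b$, fix a $1$-Lipschitz $f_{ab}$ with $f_{ab}(0)=0$ and $\int f_{ab}\,d(\nu_a-\nu_b)=W_1(\nu_a,\nu_b)$.
\State \Return the $\nu_i$ that minimizes $\max_{a,b}|\int f_{ab}\,d(\nu_i-\hat\nu)|$
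\end{algorithmic}
\end{algorithm}

\begin{lemma}[Selection]\label{lem:select}
Suppose each law in $\mathcal P$ has mean squared distance at most $\eps^2$ from some subspace of dimension $q$. If $n\ge 4q\eps^{-4}+4\eps^{-2}\log(2N)$, then Algorithm~\ref{alg} returns $\hat p\in\mathcal P$ with $\E W_1(\hat p,\pd)\le C\eps$, where $C$ is absolute.
\end{lemma}

If $d<q$ we replace $q$ by $d$. The main task is now to prove that the class has a small cover.

\section{Theoretical Analysis}

We state the three results in turn. All proofs are in Appendix~\ref{app}.

\subsection{Polynomial Sample Complexity from the Spectrum}

\begin{theorem}[Gaussian generators]\label{thm:structure}
Let $\alpha>1$ and $0<\eps<1$. There is $C=C(A,\alpha,\eps)$ such that every $\pd\in\mathcal S_k(A,\alpha)$ satisfies
\[
W_1\Big(\pd,\ \frac1N\sum_{i=1}^N(F_i)_\#\gamma_m\Big)\le\eps
\]
for some $N\le Ck^A$, some $m\le Ck$, and some $(C/\sqrt k)$-Lipschitz maps $F_i:\R^m\to B_d$.
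\end{theorem}

The proof first writes an arbitrary distribution, approximately, as a mixture of Lipschitz images of a Gaussian that have small relative Fisher information. These pieces come from a chain that repeatedly adds noise and denoises. A trace inequality then turns small Fisher information into small mutual information. Finally, the decay of the heat trace shows that polynomially many pieces suffice. Each $F_i$ is close to a polynomial of bounded degree, which gives the cover we need.

\begin{theorem}[Spectral threshold]\label{thm:threshold}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\alpha>1$, then $n^*(\mathcal S_k(A,\alpha),\eps)\le k^{C(A,\alpha,\eps)}$ for all $k$ and all $0<\eps<1$.
\item If $0<\alpha<1$, then $n^*(\mathcal S_k(A,\alpha),1/200)\ge\exp(k^{1-\alpha}/2)$ once $A$ and $k$ are large enough in terms of $\alpha$.
\end{enumerate}
\end{theorem}

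In particular, the uniform law on any manifold of Ricci curvature at least $k-1$ can be learned from polynomially many samples, however it is isometrically embedded in the unit ball. By contrast, on the round sphere the empirical measure has error at least $1$ for all $n\le e^{ck}$. The exponent in part (i) is large: the proof gives $\exp(\mathrm{poly}(1/\eps))$. Under bounded reach and isoperimetry we can determine it.

\subsection{The Minimax Rate under Bounded Reach}

Let $\mathcal R_k(A)$ be the class of data laws for which $(\M,\mu)$ satisfies the following two conditions.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item $\M$ is a connected submanifold of the unit ball of some $\R^D$, with reach at least $1/A$ and geodesic diameter at most $A$. The field $b=k^{-1}\nabla\log p_0:\M\to\R^D$ is bounded by $A$ and is $A$-Lipschitz for the Euclidean distance.
\item $\operatorname{Ent}_\mu(f^2)\le\frac{2A}{k}\int|\nabla f|^2d\mu$ for all smooth $f$.
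\end{enumerate}
The unit sphere satisfies both with $A=4$. The density may vary by a factor $e^{\Theta(k)}$, and the topology is not prescribed.

\begin{theorem}[Sharp sample complexity]\label{thm:sharp}
For every $A\ge4$ there are $c,C>0$ such that, whenever $k^{-1/4}\le\eps\le c$,
\[
k^{c/\eps^2}\le n^*(\mathcal R_k(A),\eps)\le k^{C/\eps^2}.
\]
The lower bound holds for the uniform measure on $\M=S^k$, with $d=k^7$.
\end{theorem}

Thus, for large $k$ and $k^{C'}\le n\le e^{\sqrt k}$, the minimax risk has order $\sqrt{\log k/\log n}$. A direct simulation of the Langevin diffusion would lose a power of $\eps$ in the exponent, because it must run for time $\log(1/\eps)$ and errors grow exponentially. We instead restart it from a nearby member of the class. Each restart halves the error in constant time.

\subsection{An Exponential Barrier for Gradient Training}

Consider a model with any number of parameters, trained by
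\begin{equation}\label{eq:sgd}
\theta_{j+1}=\theta_j-\eta_j\Big(\frac1B\sum_{i=1}^Bv_j(\theta_j,X_{j,i})+\rho\,\xi_j\Big),\qquad |v_j|\le1,\quad\xi_j\sim\mathcal N(0,I).
\end{equation}
Here $v_j$ is arbitrary and may use independent randomness. An example is the clipped gradient of the denoising loss at a random noise level. We call a learner \emph{$c$-limited} if it accesses the data in one of three ways:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item by \eqref{eq:sgd} with fresh samples, at most $e^{ck}$ in total, and $\rho^2\ge1/(ckB)$;
\item by at most $e^{ck}$ steps of \eqref{eq:sgd} with population averages in place of batch averages, and $\rho\ge e^{-ck}$;
\item by at most $e^{ck}$ adaptive queries $\varphi:\R^d\to[-1,1]$, each answered by $\int\varphi\,d\pd$ up to an adversarial error $e^{-ck}$.
\end{enumerate}
Its other computations are unrestricted.

\begin{theorem}[Gradient barrier]\label{thm:barrier}
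There is an absolute constant $A_0$ with the following property. For every $0<\zeta<1/10$ there are $K,c>0$ such that, for all large $k$ and $d=Kk$, some $k$-manifold $\M\subset S^{d-1}$ and some measure $\mu$ on it satisfy:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Conditions (R1), (R2), and \eqref{eq:S} with $\alpha=2$, hold with $A=A_0$. The manifold is $(1+\zeta)$-bi-Lipschitz to a round sphere, on which $\mu$ has density in $[1-\zeta,1+\zeta]$.
\item Let $O$ be a uniformly random rotation and $\pd=O_\#\mu$. For every $c$-limited learner, with probability at least $1-e^{-ck}$, its output law $\hat p$ and its output denoiser $\widehat D$ at noise $h=1/d$ satisfy
\[
W_1(\hat p,\pd)\ge\int\dist(y,O\M)\,\hat p(dy)\ge1-\zeta,\qquad
\E|\widehat D(X+\sqrt h\,g)-X|^2\ge0.4 .
\]
The nearest-point projection onto $O\M$ has denoising risk at most $\zeta$.
\end{enumerate}
\end{theorem}

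The origin is at distance $1$ from the manifold, so the learner does essentially no better than ignoring the data. The same laws can be learned from $k^{O(1)}$ samples by Theorem~\ref{thm:sharp}. For fixed $\zeta$ the lower bound has the same order $e^{\Theta(k)}$ as the size of a cover of $\M$. There is no conflict with \cite{huang}, where the dimensions are fixed and the training time tends to infinity. The theorem shows that reach, smoothness and isoperimetry cannot give a training cost polynomial in $k$ for dynamics of the form \eqref{eq:sgd}.

\section{Conclusion}

When the heat trace decays faster than the critical rate, a distribution on an unknown manifold can be learned from exponentially fewer samples than are needed to cover it. Noisy gradient training cannot always use this information, so an explanation of its success in high intrinsic dimension needs hypotheses beyond geometric regularity. Several questions remain. We do not settle the critical case $\alpha=1$, or the optimal exponent in Theorem~\ref{thm:threshold}(i). The lower bound in Theorem~\ref{thm:sharp} uses a general Lipschitz map $G$, and the exponent may be smaller when $G$ is the inclusion. Theorem~\ref{thm:barrier} does not cover all polynomial-time algorithms.

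\appendix
\section{Proofs of Main Results}\label{app}

We repeatedly use \emph{spectral truncation}: a vector-valued function of Dirichlet energy $\mathcal E$ is within $\sqrt{\mathcal E/\ell}$, in $L^2$, of its projection onto the eigenvalues at most $\ell$. On $\M$ the energy is $k^{-1}\int\|df\|_F^2\,d\mu$, which is at most $1$ for a $1$-Lipschitz map. On Gaussian space it is $\int\|\nabla f\|_F^2\,d\gamma_m$, and the projection is a polynomial of degree at most $\ell$.

\subsection{Proofs of Proposition~\ref{prop:examples} and Lemma~\ref{lem:select}}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
On $S^k$ the eigenvalues of $-L$ are $\ell(\ell+k-1)/k\ge\ell$, with multiplicity at most $\binom{k+\ell}{\ell}$. Hence
\[
\log Z(t)\le-(k+1)\log(1-e^{-t})\le C_\alpha k/t^\alpha .
\]
The B\'erard--Gallot theorem \cite{berard} states that a connected manifold with $\Ric\ge\rho(k-1)$ has heat trace at most that of the $k$-sphere of radius $\rho^{-1/2}$. This gives (a). Traces multiply under products, and by Weyl's law a fixed $k_0$-dimensional factor contributes at most $C(1+k/t)^{k_0/2}$. This gives (b). Traces add under disjoint unions and do not depend on the weights. By the min-max principle, bounded changes of metric and measure change each eigenvalue by a bounded factor.
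\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Let $\Sigma$ be the second-moment matrix and $\widehat\Sigma$ its estimate, so that $\E\|\widehat\Sigma-\Sigma\|_F\le C/\sqrt n$. For their top rank-$q$ projectors $\Pi$ and $\widehat\Pi$,
\[
\Tr[(\Pi-\widehat\Pi)\Sigma]\le\Tr[(\Pi-\widehat\Pi)(\Sigma-\widehat\Sigma)]\le\sqrt{2q}\,\|\widehat\Sigma-\Sigma\|_F .
\]
Thus the projected law $\nu\in\mathcal P$ satisfies $\E W_2(\nu,\pd)\le C\eps$. Condition on Stage 1 and put $\Delta=\max_{a,b}|\int f_{ab}\,d(\hat\nu-\nu)|$. Since $|f_{ab}|\le1$ on the ball, Hoeffding's inequality gives $\E\Delta\le C\eps$. Some $\nu_a$ is within $\eps$ of $\nu$, so its criterion is at most $\eps+\Delta$. The same then holds for the minimizer $\nu_i$. Testing with $f_{ia}$ gives $W_1(\nu_i,\nu_a)\le2(\eps+\Delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}

To avoid integrability questions we work on a flat torus $\T=(\R/\lambda\mathbb Z)^m$. For a law $\rho$ on $\T$, let $\rho_u$ be its convolution with $\mathcal N(0,uI)$. Write $H(\rho)=-\int\rho\log\rho$, $J(\rho)=\int|\nabla\log\rho|^2d\rho$ and $J(\rho\|\nu)=\int|\nabla\log(\rho/\nu)|^2d\rho$. We use the standard identities
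\[
\partial_uH(\rho_u)=\tfrac12J(\rho_u),\qquad\partial_u\KL(\rho_u\|\nu_u)=-\tfrac12J(\rho_u\|\nu_u).
\]
The function $J(\rho_u)$ is nonincreasing and at most $m/u$, and $-\nabla^2\log\rho_u\preceq I/u$. Expanding $-\log\rho_u$ along an optimal coupling, as in \cite{pw}, gives for every law $\rho'$
\begin{equation}\label{eq:entropy}
H(\rho')\le-\int\log\rho_u\,d\rho'\le H(\rho_u)+W\sqrt{m/u}+\frac{W^2}{2u},\qquad W=W_2(\rho',\rho_u).
\end{equation}

\begin{lemma}[Decomposition of an arbitrary law]\label{lem:decomp}
Let $\nu$ be a law on $\T$ with $\int\dist(x,0)^2d\nu\le m$, and let $0<\eta\le1/10$. There are $s_*\in(0,3\eta]$, an integer $j\le\lceil\eta^{-13}\rceil$, and random variables $\omega,Y\in\T$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item given $\omega$, the law of $Y$ is a $2^{j+1}$-Lipschitz image of $\gamma_{(j+1)m}$ and has a smooth positive density;
\item $W_2(\Law Y,\nu)\le2\sqrt{\eta m}$;
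\item $\E J(\Law(Y\mid\omega)\,\|\,\nu_{s_*})\le76\eta m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\beta=\eta^{-6}$, $U=\eta^3$ and $\delta=1/(2\beta)$. Let $\mathcal F$ be the convex set of functions on $\T$ with $\beta$-Lipschitz gradient. It is compact modulo constants. Define
\[
\maths{H}(s)=H(\nu_s),\qquad \mathsf C(s)=\min_{\varphi\in\mathcal F}\Big\{\int\varphi\,d\nu_s+\log\int e^{-\varphi}\Big\}\ \ge\ \mathsf H(s).
\]
For $s\ge\eta$, let $\varphi$ be a minimizer, normalized so that $\pi=e^{-\varphi}$ is a probability density. First-order optimality reads
\begin{equation}\label{eq:foc}
\int\psi\,d(\pi-\nu_s)\le\int\varphi\,d(\pi-\nu_s)=H(\pi)-\mathsf C(s)\qquad\text{for all }\psi\in\mathcal F.
\end{equation}

\emph{The minimizer is close to $\nu_s$.}
Let $W=W_2(\pi,\nu_s)$. The supremum over $\psi$ of the left side of \eqref{eq:foc} is at least $\beta W^2/4$. This is the periodic form of an inequality in \cite{bb}, and we include the argument. Take continuous periodic Kantorovich potentials with $f(x)-\tilde f(y)\le|x-y|^2$ and $\int f\,d\pi-\int\tilde f\,d\nu_s=W^2$. Put
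\[
w_-(z)=\sup_x\{f(x)-2|z-x|^2\},\qquad w_+(z)=\inf_y\{\tilde f(y)+2|z-y|^2\}.
\]
Then $f\le w_-\le w_+\le\tilde f$, and $w_-+2|z|^2$ is convex. The second differences of $w_++2|z|^2$ with increment $v$ are at most $8|v|^2$. Its convex envelope $\chi$ inherits this bound, as one sees by translating convex combinations. So $\psi=\chi-2|z|^2$ is periodic, has a $4$-Lipschitz gradient, and lies between $f$ and $\tilde f$. The function $\beta\psi/4$ proves the claim.

Combining this with \eqref{eq:foc}, \eqref{eq:entropy} and $\beta\ge4/s$ gives
\[
\beta W^2/4+\mathsf C(s)-\mathsf H(s)\le H(\pi)-\mathsf H(s)\le W\sqrt{m/s}+\beta W^2/8 .
\]
Therefore
\begin{equation}\label{eq:close}
W\le\frac{8\sqrt{m/s}}{\beta}\le8\eta^{11/2}\sqrt m,\qquad \mathsf C(s)-\mathsf H(s)\le\frac{2m}{s\beta}.
\end{equation}

\emph{Choice of the noise level.}
Let $\Theta(s)=\mathsf C(s)-\mathsf H(s+2U)-2\eta ms$. By \eqref{eq:close} and $0\le\mathsf H'(s)\le m/(2s)$,
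\[
\Theta(2\eta)-\Theta(\eta)\le(\eta^5+\eta^2-2\eta^2)m<0 .
\]
So the continuous function $\Theta$ attains its minimum over $[\eta,2\eta]$ at some $s>\eta$. Fix this $s$ and the corresponding $\varphi$ and $\pi$. For small $u>0$ we have $\Theta(s)\le\Theta(s-u)$ and $\mathsf C(s)-\mathsf C(s-u)\ge\int\varphi\,d(\nu_s-\nu_{s-u})$. Dividing by $u$ and letting $u\downarrow0$ gives
\[
\tfrac12\int\Delta\varphi\,d\nu_s\le\mathsf H'(s+2U)+2\eta m .
\]
Next apply \eqref{eq:foc} to $\psi=\varphi*\mathcal N(0,uI)\in\mathcal F$ and let $u\downarrow0$. This gives $\int\Delta\varphi\,d\nu_s\ge\int\Delta\varphi\,d\pi=J(\pi)$. Hence
\begin{equation}\label{eq:fisher}
\tfrac12J(\pi)\le\mathsf H'(s+2U)+2\eta m .
\end{equation}

\emph{A stationary Lipschitz chain.}
Let $u\le\delta$. The law on $\R^m$ proportional to $\exp(-\varphi(x)-|x-y|^2/2u)$ has covariance $\Sigma$ between $(u^{-1}+\beta)^{-1}I$ and $(u^{-1}-\beta)^{-1}I$, by the Cram\'er--Rao and Brascamp--Lieb inequalities. Thus $\nabla^2\log\pi_u(y)=\Sigma/u^2-I/u$ has operator norm at most $2\beta$. The heat flow has velocity $-\frac12\nabla\log\pi_u$. Following it backwards from time $\delta$ gives a map $S$ with $S_\#\pi_\delta=\pi$ and Lipschitz constant at most $e^{\beta\delta}\le2$.

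Let $\omega=X_0\sim\pi$ and $X_{j+1}=S(X_j+\sqrt\delta\,g_j)$, with independent $g_j\sim\gamma_m$. This chain is stationary. Put $I_j=I(\omega;X_j)$ and $I_j'=I(\omega;X_j+\sqrt\delta\,g_j)$. Data processing gives $I_{j+1}\le I_j'\le I_j$, and $I_0'\le\E\dist(X_0,0)^2/(2\delta)\le9m\beta$. So some $1\le j\le\lceil\beta^2/\eta\rceil$ has $I_j-I_j'\le18\eta m\delta$.

Write $\rho^\omega=\Law(X_j\mid\omega)$. Since entropy is concave along the heat flow, for all $u\ge\delta$,
\[
\frac\delta2\,\E J(\rho^\omega_u)\le\E\big[H(\rho^\omega_\delta)-H(\rho^\omega)\big]=H(\pi_\delta)-H(\pi)+I_j-I_j'\le\frac\delta2J(\pi)+18\eta m\delta .
\]
With \eqref{eq:fisher}, this gives
\begin{equation}\label{eq:piece}
\tfrac12\E J(\rho_u^\omega)\le\mathsf H'(s+2U)+20\eta m\qquad(u\ge\delta).
\end{equation}

\emph{Comparison with $\nu$.}
Let
\[
\mathsf K(u)=\E\KL(\rho^\omega_u\|\nu_{s+u})=-\int\log\nu_{s+u}\,d\pi_u-\E H(\rho_u^\omega).
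\]
For $u\ge U$, apply \eqref{eq:entropy} to the pair $\pi_u,\nu_{s+u}$ in both orders. It shows that the cross-entropy term differs from $\mathsf H(s+u)$ by at most $W\sqrt{m/U}+W^2/(2U)\le9\eta Um$. By \eqref{eq:piece} and the concavity of $\mathsf H$,
\[
\mathsf K(U)-\mathsf K(2U)\le\mathsf H(s+U)-\mathsf H(s+2U)+18\eta Um+U\big(\mathsf H'(s+2U)+20\eta m\big)\le38\eta Um .
\]
Hence $\E J(\rho_u^\omega\|\nu_{s+u})\le76\eta m$ for some $u\in[U,2U]$. Take $s_*=s+u$ and $Y=X_j+\sqrt u\,g_j$. Property (i) follows from the recursion. Property (ii) follows from $W_2(\pi_u,\nu)\le W+\sqrt{s_*m}$.
\end{proof}

The next lemma uses the Golden--Thompson inequality in the manner of Frank and Lieb \cite{frank}.

\begin{lemma}[Information from the spectrum]\label{lem:trace}
Let $\nu$ have a smooth positive density on $\T$. Put $\mathcal L=\Delta+\nabla\log\nu\cdot\nabla$ and $Z_\nu(t)=\Tr e^{t\mathcal L}$. If $Y$ has a smooth positive density given $\omega$, then for all $t>0$,
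\[
I(\omega;Y)\le\frac t4\,\E J(\Law(Y\mid\omega)\|\nu)+\log Z_\nu(t).
\]
\end{lemma}

\begin{proof}
Let $p_t$ be the heat kernel relative to $\nu$, and let $q(x)=p_t(x,x)/Z_\nu(t)$. Then $q\nu$ is a probability measure. For a smooth positive density $f$ relative to $\nu$, put $V=\log(f/q)$. Since $\sqrt f$ is a unit vector in $L^2(\nu)$,
\[
\KL(f\nu\|q\nu)-\frac t4J(f\nu\|\nu)=\langle\sqrt f,(V+t\mathcal L)\sqrt f\rangle\le\log\Tr e^{V+t\mathcal L}\le\log\Tr(e^Ve^{t\mathcal L})=\log Z_\nu(t).
\]
Finally, $I(\omega;Y)\le\E\KL(\Law(Y\mid\omega)\|q\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
It suffices to obtain error $15\eps$.

\emph{Three estimates for mixtures.}
Suppose $\mu=\E\mu_\omega$, and let $f_\omega$ be the density of $\mu_\omega P_t$ relative to $\mu$. Then $\E f_\omega=1$, and by convexity $\E\|f_\omega\|_{L^2(\mu)}^2\le Z(2t)$. It follows that
\begin{equation}\label{eq:info}
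\E\KL(\mu_\omega P_t\|\mu)\le\log Z(2t).
\end{equation}
For independent copies $\omega_1,\dots,\omega_N$, a variance computation gives
\begin{equation}\label{eq:soft}
\E W_1\Big(\pd,\frac1N\sum_iG_\#(\mu_{\omega_i}P_t)\Big)\le\E\Big\|\frac1N\sum_if_{\omega_i}-1\Big\|_{L^1(\mu)}\le\sqrt{Z(2t)/N}.
\end{equation}
The mean squared velocity of the flow $\rho P_t$ is $k^{-1}$ times its rate of entropy dissipation. So, for $t<t'$,
\begin{equation}\label{eq:speed}
W_2^2\big(G_\#(\rho P_t),G_\#(\rho P_{t'})\big)\le\frac{t'-t}{k}\KL(\rho P_t\|\mu).
\end{equation}

\emph{Reduction to dimension $O(k)$.}
The stationary diffusion satisfies $\E|G(X_t)-G(X_0)|^2\le2t$. Apply \eqref{eq:soft} with $\mu_\omega=\delta_\omega$, $t=\eps^2$ and $N_0=\lceil Z(2\eps^2)/\eps^2\rceil$. This gives $N_0$ points of $B_d$ whose empirical law is within $3\eps$ of $\pd$ in $W_1$, and $\log N_0\le C(A,\alpha,\eps)k$. Using constant maps, this proves the theorem for $k$ below any threshold $k_0(A,\alpha,\eps)$. Assume from now on that $k$ is large.

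By the Johnson--Lindenstrauss lemma, these points and the origin embed linearly in $\R^m$ with distances multiplied by factors in $[1/2,1]$. Here $m=\kappa k$ for an integer $\kappa=\kappa(A,\alpha,\eps)$. Kirszbraun's theorem and projection onto the balls extend the embedding to a $1$-Lipschitz map $\mathrm{Enc}:\R^d\to B_m$, and its inverse to a $2$-Lipschitz map $\mathrm{Dec}:\R^m\to B_d$. The map $\mathrm{Dec}\circ\mathrm{Enc}-\mathrm{id}$ is $3$-Lipschitz and vanishes at the $N_0$ points.

Let $\T$ have period $4\sqrt k$, and let $\Phi=\sqrt k\,\mathrm{Enc}\circ G:\M\to\T$. The coordinatewise triangle wave is a $1$-Lipschitz map $\T\to[-\sqrt k,\sqrt k]^m$ that fixes this cube. Composing it with $\mathrm{Dec}(\cdot/\sqrt k)$ gives a $(2/\sqrt k)$-Lipschitz map $R:\T\to B_d$ with
\begin{equation}\label{eq:auto}
\int|R\circ\Phi-G|\,d\mu\le9\eps .
\end{equation}

\emph{The pieces carry little information.}
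Apply Lemma~\ref{lem:decomp} to $\nu=\Phi_\#\mu$, with $\eta$ to be chosen. The map $f\mapsto f(\Phi(x)+\sqrt{s_*}\,g)$ embeds $L^2(\nu_{s_*})$ isometrically in $L^2(\mu\otimes\gamma_m)$. It multiplies Dirichlet energy by at most $1+s_*\le2$. By min-max, $Z_{\nu_{s_*}}(2t)\le Z(t)(1-e^{-t})^{-m}$. Lemma~\ref{lem:trace} and \eqref{eq:S} now give
\[
\frac{I(\omega;Y)}{k}\le38t\eta\kappa+\frac{A\log k}{k}+\frac{A}{t^\alpha}-\kappa\log(1-e^{-t}).
\]
Since $\alpha>1$, we can fix $T\ge1$ with $\sum_{i\ge0}\sqrt{A(2^iT)^{1-\alpha}}\le\eps$. Then choose $t$ large, $\eta$ small and $k_0$ large, in that order, so that $I(\omega;Y)\le\eps^2k/T$ and $2\sqrt{\eta\kappa}\le\eps$. These choices depend only on $A,\alpha,\eps$.

\emph{Polynomially many pieces suffice.}
Construct $X\sim\mu$ so that $(Y,\Phi(X))$ is an optimal coupling and $\omega\to Y\to X$ is a Markov chain. Put $\mu_\omega=\Law(X\mid\omega)$. Then $\mu=\E\mu_\omega$ exactly, and $\E\KL(\mu_\omega\|\mu)\le\eps^2k/T$ by data processing. Lemma~\ref{lem:decomp}(ii) and \eqref{eq:auto} give
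\[
\E W_1\big(\Law(R(Y)\mid\omega),\,G_\#\mu_\omega\big)\le11\eps .
\]
Let $T'$ be the first number $2^iT$ that is at least $k^{1/\alpha}$. Use \eqref{eq:speed} on $[0,T]$, and \eqref{eq:speed} with \eqref{eq:info} on each later dyadic interval:
\[
\E W_1\big(G_\#\mu_\omega,G_\#(\mu_\omega P_{T'})\big)\le\eps+\sum_{t=2^iT<T'}\sqrt{\frac{t\log Z(2t)}{k}}\le2\eps+4\sqrt{Ak^{1/\alpha-1}\log k}\le3\eps .
\]
Finally $Z(2T')\le e^Ak^A$, so \eqref{eq:soft} at time $T'$ with $N=\lceil e^Ak^A/\eps^2\rceil$ contributes $\eps$. Hence, for some $\omega_1,\dots,\omega_N$, the uniform mixture of the laws $\Law(R(Y)\mid\omega_i)$ is within $15\eps$ of $\pd$. By Lemma~\ref{lem:decomp}(i), each of them is a $(2^{j+2}/\sqrt k)$-Lipschitz image of $\gamma_{(j+1)\kappa k}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

\begin{proof}[Proof of part (i)]
Apply Theorem~\ref{thm:structure} with accuracy $\eps^2/2$. Each $F_i$ has energy at most $mC^2/k\le C^3$. By spectral truncation, $\pd$ is within $\eps^2$ in $W_1$ of a uniform mixture of $k^{O(1)}$ polynomial images of $\gamma_m$. Each polynomial has degree $O(1)$ and $L^2$ norm at most $1$. The implied constants depend on $A,\alpha,\eps$.

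The Hermite coefficients of these polynomials span a subspace of dimension $q=k^{O(1)}$. Distance to it is $1$-Lipschitz and at most $1$ on $B_d$, so its mean square under $\pd$ is at most $\eps^2$. For laws on $\R^q$, taking $\eps$-nets of the coefficient balls gives a $W_1$-cover of radius $2\eps$ and log-cardinality $k^{O(1)}$. Doubling the radius puts its centres in the class. Lemma~\ref{lem:select} gives $\E W_1\le C\eps$ from $k^{O(1)}$ samples, with $C$ absolute. Since $W_2^2\le2W_1$ on $B_d$, the claim follows.
\end{proof}

Both statistical lower bounds come from the next lemma. The Gaussian width of a set $\mathcal T$ is $w(\mathcal T)=\E\sup_{x\in\mathcal T}|\langle g,x\rangle|$.

\begin{lemma}[Hidden features]\label{lem:lower}
Let $\Psi$ be a smooth map from $\M$ to the unit sphere of a Euclidean space, with $\|d\Psi\|_{\mathrm{op}}\le1/a$ for some $0<a\le1$. Suppose that $\Psi(\M)$ and $\{a\,d\Psi(v):|v|=1\}$ have Gaussian width at most $k^3$. Put $\kappa=\iint\langle\Psi(x),\Psi(x')\rangle^2d\mu\,d\mu$. If $k$ is large, $d=k^7$ and $n\le10^{-8}/\kappa$, then every estimator has $\E W_1(\hat p,G_\#\mu)\ge a/100$ for some $1$-Lipschitz $G:\M\to B_d$.
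\end{lemma}

\begin{proof}
Let $\Gamma$ be a matrix with $d$ rows and independent $\mathcal N(0,1/d)$ entries, and put $G=a\Gamma\Psi/40$. Chevet's inequality states that $\E\sup_{x\in\mathcal T}|\Gamma x|\le\sup_{x\in\mathcal T}|x|+w(\mathcal T)/\sqrt d$. By Markov's inequality, $G$ is $1$-Lipschitz into $B_d$ with probability at least $0.94$.

Reveal the latent points $x_1,\dots,x_n$ to the estimator, and let $\Pi$ project onto the span of the $\Psi(x_i)$. Given these points, $\hat p$ is independent of $\Gamma(I-\Pi)$. For $y\in\R^d$ let $\bar y=y/|y|$, with $\bar0=0$. Since $|y-z|\ge|z|-|\langle\bar y,z\rangle|$,
\[
\frac{40}{a}W_1(\hat p,G_\#\mu)\ge\int|\Gamma\Psi|\,d\mu-\int|\Gamma\Pi\Psi|\,d\mu-\int\sup_x\big|\langle\bar y,\Gamma(I-\Pi)\Psi(x)\rangle\big|\,\hat p(dy).
\]
The first term tends to $1$ in $L^1$. The third has mean at most $k^3/\sqrt d=o(1)$. The second has mean at most $(n\kappa)^{1/4}\le0.01$, because $\int|\Pi\Psi|^2d\mu\le\|\Pi\|_F\,\|\int\Psi\Psi^\top d\mu\|_F\le\sqrt{n\kappa}$. Hence $W_1\ge a/80$ with probability at least $0.96$. Both events hold with probability at least $0.9$. So for some admissible $G$, the error is at least $a/80$ with probability at least $0.9$.
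\end{proof}

\begin{proof}[Proof of part (ii)]
Take $m=\lfloor k^{1-\alpha}\rfloor$ and $\M=(S^1)^m\times S^{k-m}$ with the uniform measure. Since $\log\sum_{j\in\mathbb Z}e^{-uj^2}\le C_\alpha u^{-\alpha}$, the torus contributes at most $C_\alpha m(k/t)^\alpha\le C_\alpha k/t^\alpha$ to $\log Z(t)$. The sphere satisfies a bound of the same form, so \eqref{eq:S} holds.

Let $\Psi=\bigotimes_{i\le m}(\cos\theta_i,\sin\theta_i)$, where the $\theta_i$ are the torus coordinates. Its partial derivatives are orthonormal, so $a=1$. Also $\kappa=2^{-m}$. Both sets in Lemma~\ref{lem:lower} are $O(\sqrt m)$-Lipschitz images of subsets of $[-\pi,\pi]^{2m}$. By the Sudakov--Fernique inequality their widths are $O(m^{3/2})$. The lemma gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

In this subsection constants depend only on $A$. Write $\tau=1/A$, and let $\Pi_x$ be the orthogonal projector onto $T_x\M$. Reach at least $\tau$ implies that the second fundamental form has norm at most $A$, and that for $x,y\in\M$
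\begin{equation}\label{eq:reach}
|(I-\Pi_x)(y-x)|\le\tfrac A2|y-x|^2,\qquad\|\Pi_x-\Pi_y\|_{\mathrm{op}}\le A|x-y|.
\end{equation}
It also implies that the nearest-point map is $2$-Lipschitz on $\{\dist(\cdot,\M)\le\tau/2\}$. With the diameter bound, it gives that geodesic distance is at most $C|x-y|$. See \cite[Theorems 4.8 and 4.18]{federer} and \cite{blw}.

\begin{lemma}[Mixing and eigenvalue count]\label{lem:mix}
Assume (R1) and (R2). Then $W_2(\rho P_T,\mu)\le Ce^{-T/A}W_2(\rho,\mu)$ for every $T\ge1$ and every law $\rho$ on $\M$. For $\ell\ge1$, at most $k^{C\ell}$ eigenvalues of $-L$ lie in $[0,\ell]$.
\end{lemma}

\begin{proof}
The Gauss equation and (R1) give $\Ric-\nabla^2\log p_0\ge-3A^2k$. This curvature bound yields the entropy-cost inequality \cite{bobkov} and Wang's Harnack inequality \cite{wang}, which here take the form
\[
\KL(\rho P_1\|\mu)\le Ck\,W_2^2(\rho,\mu),\qquad(P_{1/2}f(x))^2\le e^{Ck}P_{1/2}(f^2)(y)\quad(x,y\in\M).
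\]
By (R2), relative entropy decays at least as $e^{-2t/A}$, and Talagrand's inequality $W_2^2(\cdot,\mu)\le\frac{2A}k\KL(\cdot\|\mu)$ holds \cite{bgl}. This proves the first claim.

Integrating the Harnack inequality in $y$ shows that the heat kernel $f=p_{1/2}(x,\cdot)$ has $\|f\|_2\le e^{Ck}$. Also $\|f\|_1=1$. Put $r=1+e^{-2u/A}$. Gross's hypercontractivity theorem \cite{bgl} and interpolation give
\[
\|P_uf\|_2\le\|f\|_r\le\|f\|_2^{2(r-1)/r}.
\]
For $u=\frac A2\log k$ the right side is at most a constant, so $Z(1+A\log k)\le C$. The number of eigenvalues in $[0,\ell]$ is at most $e^{t\ell}Z(t)$ for every $t$.
\end{proof}

\begin{lemma}[Low-degree simulation]\label{lem:sim}
Let $(\M,\mu)$ and $(\widehat\M,\hat\mu)$ satisfy (R1), let $\psi:\widehat\M\to\M$ be measurable, and let $T,\ell$ be positive integers. Let $(U,U')$ be the stationary diffusion on $\widehat\M$ at times $0$ and $1/\ell$. Let $\mathcal V$ be the span of the products of an eigenfunction on $\widehat\M$ with eigenvalue at most $\ell$ and a polynomial of degree at most $\ell$ in $2kT\ell^2$ independent Gaussian variables. Then there is a vector-valued $f$, with coordinates in $\mathcal V$ and $\|f\|_2\le1$, such that
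\[
W_2^2\big(\Law f,(\psi_\#\hat\mu)P_T\big)\le e^{CT}\Big(\frac1\ell+\E|\psi(U)-\psi(U')|^2\Big).
\]
\end{lemma}

\begin{proof}
\emph{One step.}
The diffusion on $\M\subset\R^D$ solves
\[
dX_t=\sqrt{2/k}\,\Pi_{X_t}\,dB_t+(b+\mathsf n)(X_t)\,dt,
\]
where the mean curvature vector $\mathsf n$ is normal and $|\mathsf n|\le A$. Started from $x$, it has $\E|X_t-x|^2\le Ct$. Put $\delta=1/\ell$, $x^+=X_\delta$ and $\xi=\Pi_xB_\delta/\sqrt\delta$. By \eqref{eq:reach}, $\|\Pi_x-\Pi_y\|_F^2\le2kA^2|x-y|^2$ and $|\Pi_x\mathsf n(y)|\le C|x-y|$. Therefore
\begin{equation}\label{eq:step}
\E\big|x^+-x-\sqrt{2\delta/k}\,\xi\big|^2\le C\delta^2,\qquad
\E x^+=x+\delta b(x)+\delta\bar{\mathsf n}(x)+O(\delta^{3/2}),
\end{equation}
where $\bar{\mathsf n}(x)$ is normal at $x$ and has norm at most $A$.

\emph{Reducing the dimension of the noise.}
Let $m=2k\ell$ and $g\sim\gamma_m$, and let $S$ be a $D\times m$ matrix with independent $\mathcal N(0,1/m)$ entries. Take a measurable polar decomposition $\Pi_xS=\Sigma^{1/2}O_x$, where $\Sigma=\Pi_xSS^\top\Pi_x$ and $O_xO_x^\top=\Pi_x$. Set $\xi=O_xg$, and draw $x^+$ from its conditional law given $(x,\xi)$. For every fixed $S$ we have $\xi\sim\mathcal N(0,\Pi_x)$, so this is an exact step of the diffusion. Moreover,
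\[
\E|\xi-\Pi_xSg|^2\le\E\|\Pi_x-\Sigma\|_F^2=k(k+1)/m\le k\delta .
\]
So, on average over $S$, the first bound in \eqref{eq:step} holds with $\Pi_xSg$ in place of $\xi$.

\emph{Two correlated steps.}
Take a second step from $y$. It uses the same $S$, an $e^{-\delta}$-correlated copy $g'$ of $g$, and independent remaining randomness. Then
\[
\E|\Pi_xSg-\Pi_ySg'|^2=2k(1-e^{-\delta})+e^{-\delta}\|\Pi_x-\Pi_y\|_F^2\le Ck(\delta+|x-y|^2).
\]
By \eqref{eq:reach}, the inner products of $x-y$ with $\bar{\mathsf n}(x)$ and $\bar{\mathsf n}(y)$ are $O(|x-y|^2)$. Expanding the square and using \eqref{eq:step} gives
\[
\E|x^+-y^+|^2\le(1+C\delta)|x-y|^2+C\delta^2 .
\]
Run $T\ell$ such steps from $\psi(U)$ and $\psi(U')$, with fresh $S,g,g'$ at each step. The endpoints $X,X'$ satisfy
\[
\E|X-X'|^2\le e^{CT}\big(\delta+\E|\psi(U)-\psi(U')|^2\big).
\]
Fix a realization of the matrices for which this holds. The law of $X$ is still $(\psi_\#\hat\mu)P_T$.

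\emph{Truncation.}
Let $f_0$ be the conditional mean of $X$ given $U$ and all the vectors $g$, and let $f$ be its projection onto $\mathcal V$. Let $Q$ be the product of the semigroup of $\widehat\M$ and the Ornstein--Uhlenbeck semigroup, both at time $\delta$. Then $\E\langle X,X'\rangle=\langle f_0,Qf_0\rangle$, and $Q\le e^{-1}$ on $\mathcal V^\perp$. Hence
\[
\tfrac12\E|X-X'|^2=\E|X-f_0|^2+\langle f_0,(I-Q)f_0\rangle\ge(1-e^{-1})\,\E|X-f|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Taking $c$ small makes $k$ as large as we need.

\emph{Alignment.}
Regard all the spaces $\R^D$ as nested, and rotate each $\mu$ so that its second-moment matrix is diagonal with nonincreasing entries. The identity map has energy $1$. By spectral truncation and Lemma~\ref{lem:mix}, it is within $\ell^{-1/2}$ in $L^2(\mu)$ of a map into a subspace of dimension $k^{C\ell}$. Projection onto the first $k^{C\ell}$ coordinates therefore moves $\mu$ by at most $\ell^{-1/2}$ in $W_2$. Let $N(r)$ be the least number of sets of $W_2$-diameter at most $r$ that cover all aligned measures satisfying (R1) and (R2).

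\emph{The first scale.}
Let $r_0=\tau/8$. Apply Lemma~\ref{lem:sim} with a fixed sphere $\widehat\M$ and a constant map $\psi$. Choose first $T$ and then $\ell$ to be large constants. By Lemma~\ref{lem:mix} and alignment, every $\mu$ is within $r_0/4$ of the law of an element of the unit ball of $\mathcal V\otimes\R^{k^{C\ell}}$. An $(r_0/4)$-net of this ball gives $\log N(r_0)\le k^C$.

\emph{Halving the scale.}
Let $k^{-1/2}\le r\le r_0$. Consider a set of diameter at most $2r$, and fix a member $(\widehat\M,\hat\mu)$. For any other member $(\M,\mu)$, let $\psi$ be a measurable nearest-point map onto $\M$. Since $|\psi(u)-x|\le2|u-x|$ for $x\in\M$, we have $W_2(\psi_\#\hat\mu,\mu)\le4r$. By Lemma~\ref{lem:mix}, a time $T$ that does not depend on $r$ gives
\[
W_2\big((\psi_\#\hat\mu)P_T,\mu\big)\le r/8 .
\]
The function $\dist(\cdot,\M)$ is $1$-Lipschitz with $\hat\mu$-mean at most $2r\le\tau/4$. By (R2) and Herbst's argument, it exceeds $\tau/2$ with probability at most $e^{-ck}$. Since $\E|U-U'|^2\le2/\ell$,
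\[
\E|\psi(U)-\psi(U')|^2\le8/\ell+8e^{-ck}.
\]
Take $\ell=\lceil C/r^2\rceil$. By Lemma~\ref{lem:sim} and alignment, $\mu$ is within $r/4$ of the law of an element of the unit ball of $\mathcal V\otimes\R^{k^{C\ell}}$. This space depends on $\hat\mu$ but not on $\mu$. Its dimension is at most $k^{2C\ell}(2kT\ell^2+1)^\ell\le k^{C'/r^2}$. An $(r/4)$-net therefore gives
\[
\log N(r)\le\log N(2r)+k^{C/r^2}.
\]
Summing over dyadic scales gives $\log N(r)\le k^{C/r^2}$ for $2k^{-1/2}\le r\le r_0$.

\emph{The observation map.}
The map $G$ is $C$-Lipschitz for the Euclidean distance. By Kirszbraun's theorem it extends to the whole space, with the same constant and with values in $B_d$. If $\hat\mu$ is the representative of the set of diameter $r$ that contains $\mu$, then $W_2(G_\#\mu,G_\#\hat\mu)\le Cr$. By spectral truncation on $\widehat\M$, the map $G$ is within $r$ in $L^2(\hat\mu)$ of the unit ball of a fixed space of dimension $d\,k^{C/r^2}$. So the members of $\mathcal R_k(A)$ on $\R^d$ have a $Cr$-cover of log-cardinality $d\,k^{C/r^2}$. Spectral truncation on $\M$ gives the subspace hypothesis of Lemma~\ref{lem:select} with $q=k^{C/r^2}$. That lemma yields $\hat p\in\mathcal R_k(A)$ with $\E W_1(\hat p,\pd)\le Cr$ from $k^{C/r^2}$ samples.

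\emph{From $W_1$ to $W_2$.}
In an optimal $W_1$-coupling of $\hat p$ and $\pd$, the event $|X-Y|\le2W_1$ has probability at least $1/2$. Conditioning on it gives marginals of relative entropy at most $\log2$. Both laws inherit Talagrand's inequality from (R2). Hence $W_2\le2W_1+C/\sqrt k$, and $r=\eps/C$ proves the upper bound.

\emph{Lower bound.}
Take $\M=S^k$, $\ell=\lfloor(200\eps)^{-2}\rfloor\le\sqrt k$ and $\Psi(z)=z^{\otimes\ell}$. In Lemma~\ref{lem:lower} we have $a=\ell^{-1/2}$ and $\kappa=\E\langle z,z'\rangle^{2\ell}\le(2\ell/k)^\ell$. Both sets in that lemma are $\ell^2$-Lipschitz images of subsets of $S^k\times S^k$, so their widths are $O(k^{3/2})$. For $n\le k^{\ell/4}$, the lemma gives risk at least $a/100\ge2\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:barrier}}

Let $\sigma$ be the uniform law on $S^{d-1}$. Let $\mathcal H_j\subset L^2(\sigma)$ be the spherical harmonics of degree $j$, of dimension $N_j$. Let $Q_j$ be the Gegenbauer polynomial with $Q_j(1)=1$, so that $N_jQ_j(\langle x,y\rangle)$ is the reproducing kernel of $\mathcal H_j$. For a law $\nu$ on $S^{d-1}$, put
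\[
\nu^{(j)}=N_j\int Q_j(\langle x,\cdot\rangle)\,\nu(dx),\qquad
e_j(\nu)=\iint Q_j(\langle x,x'\rangle)\,d\nu\,d\nu=\frac{\|\nu^{(j)}\|_2^2}{N_j}.
\]
We construct $\mu$ so that $e_j(\mu)$ is exponentially small for every $j\ge1$.

\begin{proof}
\emph{The manifold.}
Let $\Psi(z)=z^{\otimes5}$ for $z\in S^k$. Let $\Gamma$ be a matrix with $d=Kk$ rows and independent $\mathcal N(0,1/d)$ entries. Define
\[
F(z)=\frac{\Gamma\Psi(z)}{|\Gamma\Psi(z)|},\qquad\M=F(S^k),\qquad\nu=F_\#\mathrm{Unif}(S^k).
\]
Consider the $10$-linear form $\langle\Gamma(u_1\otimes\dots\otimes u_5),\Gamma(v_1\otimes\dots\otimes v_5)\rangle-\prod_i\langle u_i,v_i\rangle$. At fixed unit vectors, it exceeds $\delta$ in absolute value with probability at most $4e^{-c\delta^2d}$. Its norm is at most twice its maximum over a product of $(1/20)$-nets, which has $e^{O(k)}$ points. So, for $K$ large in terms of $\delta$, the norm is at most $2\delta$ with probability $1-o(1)$.

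On this event, for every plane $E\subset\R^{k+1}$, the restriction of $\Gamma$ to the $32$-dimensional space $E^{\otimes5}$ is within $O(\delta)$ of an isometry. On every great circle, $F$ is therefore $O(\delta)$-close in $C^3$ to an isometric copy of one fixed curve, the restriction of $\Psi$ to $S^1$. That curve has speed $\sqrt5$, and it is embedded because $5$ is odd. For small $\delta$ we obtain, with absolute constants,
\begin{equation}\label{eq:F}
|dF(v)|=(1+O(\delta))\sqrt5\,|v|,\quad|F(z)-F(z')|\ge c|z-z'|,\quad\big|\langle F(z),F(z')\rangle-\langle z,z'\rangle^5\big|\le\tfrac14 .
\end{equation}
By polarization, the first three derivatives of the $0$-homogeneous extension of $F$ are bounded on $S^k$ as multilinear maps. Taylor's formula gives
\[
\dist\big(F(z')-F(z),T_{F(z)}\M\big)\le C|F(z')-F(z)|^2 .
\]
By Federer's criterion \cite[Theorem 4.18]{federer}, the reach of $\M$ is at least an absolute constant.

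\emph{The low harmonics are small.}
The vectors $\sqrt d\,\Gamma\Psi(z)$ and $\sqrt d\,\Gamma\Psi(z')$ are standard Gaussians with correlation $\langle z,z'\rangle^5$. For $Y\in\mathcal H_j$, the function $Y(w/|w|)$ is orthogonal in $L^2(\gamma_d)$ to all polynomials of degree less than $j$. The Hermite expansion therefore gives
\[
\E_\Gamma\,e_j(\nu)\le\E|\langle z,z'\rangle|^{5j}\le(5j/k)^{5j/2}.
\]
For a polynomial $f=\sum_jf_j$ with $f_j\in\mathcal H_j$, define $\|f\|_*=\sum_j2^j\sqrt{N_j}\,\|f_j\|_2$. Let $t=\lfloor c_0k\rfloor$ and $w=\sum_{j=1}^{2t}\nu^{(j)}$. Since $N_j\le(2ed/j)^j$ for $j\le d$,
\[
\E_\Gamma\|w\|_*\le\sum_{j=1}^{2t}2^jN_j(5j/k)^{5j/4}\le\sum_{j=1}^{2t}\big(CK(j/k)^{1/4}\big)^j .
\]
If $c_0$ is small in terms of $K$, every base is at most $1/2$, and the sum tends to zero as $k\to\infty$. Fix a $\Gamma$ in the event above with $\|w\|_*\le\zeta/2$.

\emph{Removing them exactly.}
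The norm $\|\cdot\|_*$ is submultiplicative. To see this, note that $\mathcal H_j$ with norm $\sqrt{N_j}\|\cdot\|_2$ is the reproducing kernel Hilbert space of $Q_j$. A product of positive definite kernels is positive definite, so $Q_iQ_j=\sum_{l\le i+j}c_lQ_l$ with $c_l\ge0$ and $\sum_lc_l=1$. Let $f\in\mathcal H_i$ and $f'\in\mathcal H_j$. By Aronszajn's product theorem \cite{aronszajn}, $ff'$ belongs to the space with kernel $Q_iQ_j$, and its norm there is at most the product of the two norms:
\[
\sum_{l:\,c_l>0}\frac{N_l\|(ff')_l\|_2^2}{c_l}\le N_iN_j\|f\|_2^2\|f'\|_2^2 .
\]
Cauchy--Schwarz and $2^l\le2^{i+j}$ now give $\|ff'\|_*\le\|f\|_*\|f'\|_*$.

Let $\Pi_{\le t}$ be the projection onto degrees at most $t$. The map $u\mapsto-\Pi_{\le t}[(1+u)w]$ is a contraction for $\|\cdot\|_*$. Its fixed point $u$ has degree at most $t$, and $\|u\|_\infty\le\|u\|_*\le\zeta$. Set $\mu=(1+u)\nu$. For a polynomial $\varphi$ of degree at most $t$, the product $\varphi(1+u)$ has degree at most $2t$, so
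\[
\int\varphi\,d\mu=\int\varphi(1+u)(1+w)\,d\sigma=\int\varphi\,d\sigma .
\]
Thus $\mu$ is a probability measure, and $e_j(\mu)=0$ for $1\le j\le t$.

\emph{The high harmonics.}
Laplace's formula is $Q_j(s)=\E(s+i\sqrt{1-s^2}\,\xi)^j$, where $\xi$ is a coordinate of a uniform point of $S^{d-2}$. For $|s|\le1/2$ it gives $|Q_j(s)|\le2^{-j/2}+\mathbb P(|\xi|>1/2)$. By \eqref{eq:F}, $|\langle F(z),F(z')\rangle|\le1/2$ unless $|\langle z,z'\rangle|>1/2$, which has probability $e^{-\Omega(k)}$. Since $\mu\le2\nu$ and $|Q_j|\le1$, there is $c_1>0$ such that
\begin{equation}\label{eq:design}
\beta:=\sup_{j\ge1}e_j(\mu)\le e^{-c_1k}.
\end{equation}

\emph{Part (i).}
The bi-Lipschitz and density claims follow from \eqref{eq:F} with $\delta$ small and from $\|u\|_\infty\le\zeta$. They give the diameter bound, (R2) by the Holley--Stroock principle, and \eqref{eq:S} by Proposition~\ref{prop:examples}. It remains to control $b$.

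Put $\mathsf G=DF^\top DF+zz^\top$. This matrix, its inverse and its first two derivatives are bounded in operator norm. We have
\[
\log p_0\circ F=\log(1+u\circ F)-\tfrac12\log\det\mathsf G+\text{const}.
\]
Bernstein's inequality on great circles bounds the first two derivatives of $u$ by $2\|u\|_*$. So $k^{-1}\log p_0\circ F$ has bounded gradient and Hessian on $S^k$. It follows that $b\circ F=DF\,\mathsf G^{-1}\nabla(k^{-1}\log p_0\circ F)$ is bounded and Lipschitz with absolute constants. By \eqref{eq:F}, so is $b$.

\emph{The learner does not see the rotation.}
Write $\mu_O=O_\#\mu$. Schur orthogonality gives, for every $\varphi=\sum_j\varphi_j\in L^2(\sigma)$,
\begin{equation}\label{eq:var}
\E_O\Big(\int\varphi\,d\mu_O-\int\varphi\,d\sigma\Big)^2=\sum_{j\ge1}e_j(\mu)\|\varphi_j\|_2^2\le\beta\int\varphi^2d\sigma .
\end{equation}
We compare the learner with a null run in which the data law is $\sigma$. The null run is independent of $O$. Couple the two runs step by step. The probability that they ever differ is at most the sum of the one-step disagreement probabilities, evaluated along the null run.

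In model (c), the adversary answers $\int\varphi\,d\sigma$ whenever this is allowed. By \eqref{eq:var} and Chebyshev's inequality, a query causes disagreement with probability at most $\beta e^{2ck}$.

In model (b), sum \eqref{eq:var} over the coordinates of $v_j$. The two means differ by at most $\sqrt\beta$ in expectation, so the Gaussian updates have expected total variation distance at most $\sqrt\beta/\rho$.

In model (a), give the learner the separate messages $v_j(\theta_j,X_{j,i})+r\xi_{j,i}$ with $r^2=B\rho^2$. Their average reproduces the update. Let $\mathsf k(y\mid x)$ be the density of one message, and let $\mathsf k_\sigma$ and $\mathsf k_O$ be its mixtures under $\sigma$ and $\mu_O$. Applying \eqref{eq:var} for each $y$ gives
\[
\E_O\,\chi^2(\mathsf k_O\|\mathsf k_\sigma)\le\beta\iint\frac{\mathsf k(y\mid x)^2}{\mathsf k_\sigma(y)}\,dy\,\sigma(dx)\le\beta e^{9/(2r^2)}\le\beta e^{5ck}.
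\]
For the middle step, let $\bar v=\int v_j\,d\sigma$. By Jensen's inequality, $\mathsf k_\sigma$ is at least $e^{-1/(2r^2)}$ times the density of $\mathcal N(\bar v,r^2I)$. The remaining Gaussian integral equals $e^{|v_j-\bar v|^2/r^2}\le e^{4/r^2}$. So each message has expected total variation distance at most $\sqrt{\beta e^{5ck}}$ from its null law.

By \eqref{eq:design}, if $c$ is a small enough multiple of $c_1$, then in all three models the output equals that of the null run with probability at least $1-e^{-c_1k/4}$.

\emph{Part (ii).}
It remains to treat outputs that are independent of $O$. The set $\M$ has a $(\zeta/4)$-net of size $(C/\zeta)^{k+1}$. So, for $K$ large, every fixed unit vector $\bar y$ satisfies
\[
\mathbb P_O\Big(\sup_{x\in\M}|\langle\bar y,Ox\rangle|>\zeta/2\Big)\le e^{-k}.
\]
Outside this event, every multiple of $\bar y$ is at distance at least $1-\zeta/2$ from $O\M$. By Markov's inequality, $\int\dist(y,O\M)\,\hat p(dy)\ge(1-\zeta/2)^2\ge1-\zeta$, except with probability $2e^{-k}/\zeta$.

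For the denoiser, we may project its output onto $B_d$, since this only lowers the risk. Then $\varphi(x)=\E_g|\widehat D(x+\sqrt h\,g)-x|^2$ is at most $4$. By \eqref{eq:var}, the risks under $\mu_O$ and $\sigma$ differ by at most $0.05$, except with probability $O(\beta)$. Under $\sigma$, the posterior given $y=x+g/\sqrt d$ has density proportional to $e^{d\langle y,x\rangle}$. Let $s=\langle x,y/|y|\rangle$, and let $\bar s$ be its posterior mean. Integration by parts on the sphere gives
\[
(d-1)\bar s=d|y|\,\E[1-s^2\mid y]\le d|y|(1-\bar s^2).
\]
Since $|y|\to\sqrt2$ in probability, $\bar s\le\frac32(1-\bar s^2)$ with probability $1-o(1)$. In that case the posterior variance $1-\bar s^2$ is at least $0.48$. So every denoiser has risk at least $0.45$ under $\sigma$, and hence at least $0.4$ under $\mu_O$ outside the exceptional event. After decreasing $c$, all exceptional probabilities sum to at most $e^{-ck}$.

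Finally, a nearest point $x'\in O\M$ to $x+\sqrt h\,g$ satisfies $|x'-x|^2\le2\sqrt h\langle g,x'-x\rangle$. Its risk is therefore at most $2w(\M)/\sqrt d$. By the Sudakov--Fernique inequality this is at most $C/\sqrt K$, which is at most $\zeta$ for large $K$.
\end{proof}

\end{document}
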